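# A Short Proof of a Constant Approximation for Min-Sum k-Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Min-Sum $k$-Clustering asks to split $n$ points of a metric space into $k$ clusters so that the total distance between points sharing a cluster is minimum. Anand, Charikar, Gao, Grandoni, Lee, Sharma and van Wijland recently found the first constant approximation, a randomized algorithm with ratio $2.16\times10^9+\varepsilon$.

We give a short, self-contained proof of their theorem. Our algorithm is deterministic and has ratio $5768$. We keep their two-step plan and simplify both steps. For the Lagrangian relaxation we use ordinary dual ascent, whose dual is feasible by construction, followed by a pruning pass with a single rule. We reduce bipoint rounding to finding disjoint violators of Hall's condition in a forest.

## 1 Introduction

An instance of *min-sum $k$-clustering* consists of a set $D$ of $n$ *clients*, metric distances $d(u,v)\ge0$, and an integer $1\le k\le n$. For $S,T\subseteq D$ write
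$$d(u,S)=\sum_{v\in S}d(u,v),\qquad d(T,S)=\sum_{u\in T}d(u,S),\qquad \mathsf{cost}(S)=d(S,S).$$
The task is to find a partition $\mathcal S$ of $D$ into $k$ *clusters* that minimizes $\mathsf{cost}(\mathcal S)=\sum_{S\in\mathcal S}\mathsf{cost}(S)$. We denote the minimum by $\mathsf{opt}$.

The problem goes back to Sahni and Gonzalez [SG76], and it is NP-hard to approximate within a factor better than $1.415$ [CKL21]. Tree embeddings gave ratio $O(\frac1\varepsilon\log^{1+\varepsilon}n)$ [BCR01] and later $O(\log n)$ [BFSS19]. For a long time, constant ratios for general $k$ were known only with $O(k)$ clusters [BCR01] or with a small fraction of the clients discarded [BOR21]. Anand et al. [ACG+26] removed these concessions, obtaining a randomized polynomial-time $(2.16\times10^9+\varepsilon)$-approximation. Their proof, the only one we know of, occupies about forty pages. We prove the following stronger statement in a few.

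**Theorem 1.** *Min-sum $k$-clustering has a deterministic polynomial-time $5768$-approximation algorithm.*

### 1.1 Further Related Work

Recent papers on the problem study coresets and dimension reduction [DK26] and fixed-parameter sublinear-time approximation schemes [KLR+26].

Outside clustering, two algorithms for totally balanced covering are related to ours. Kolen [Kol83] prunes tight sets in reverse order. Mestre [Mes08] combines two Lagrangian solutions by switching subtrees of a forest. Our debts to [BOR21] and [ACG+26] are more direct and are listed in Section 2. No proof below relies on a result of any of these papers.

### 1.2 Challenges in obtaining a short proof

The method of Jain and Vazirani [JV01] replaces the bound on the number of clusters by a price $f$ per cluster. It needs an algorithm that loses nothing on these prices, called *Lagrangian multiplier preserving* (LMP). It also needs *bipoint rounding*, which combines a solution having too few clusters with one having too many.

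**Obstacle 1: overloaded clusters.** When two candidate clusters overlap, the clients of the larger one can each afford to join the smaller one. They may, however, be unable to pay for their distances to the other clients that join it. Anand et al. handle this by restricting the candidates through a dependency forest. Their dual then satisfies its constraints only approximately, and proving this is a major part of their analysis.

**Obstacle 2: cascading closures.** In bipoint rounding, closing a cluster of one solution can force a cluster of the other to open, which calls for another closure, and so on. Anand et al. control the cascade with a random threshold process, analyzed by a coupling related to the Erdős–Ko–Rado theorem.

## 2 Overview of Our Approach

Distances are rational. We assume $2\le k<n$, as the other cases are trivial. It suffices to output *at most* $k$ clusters, since splitting a cluster never increases the cost. For a vector $\alpha$ indexed by clients, $\alpha(S)$ means $\sum_{u\in S}\alpha_u$.

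### 2.1 Overview of the algorithm

The two steps are the following.

**Theorem 2.** *Given a rational $f>0$, one can compute in polynomial time a partition $\mathcal S$ of $D$ with*
$$\mathsf{cost}(\mathcal S)\le102\,\bigl(\mathsf{opt}+f\,(k-|\mathcal S|)\bigr).\tag{1}$$

**Theorem 3.** *Let $\mathcal P,\mathcal Q$ be partitions of $D$ with $|\mathcal P|\le k<|\mathcal Q|$, and let $\lambda=\frac{|\mathcal Q|-k}{|\mathcal Q|-|\mathcal P|}$. One can compute in polynomial time a partition into at most $k$ clusters of cost at most*
$$56\,\bigl(\lambda\,\mathsf{cost}(\mathcal P)+(1-\lambda)\,\mathsf{cost}(\mathcal Q)\bigr).$$

The usual bisection on $f$, given in Appendix A.1, then yields Theorem 1.

### 2.2 The LMP approximation

We grow the dual essentially as Banerjee, Ostrovsky and Rabani [BOR21] do, respecting the constraint of every subset of $D$. From [ACG+26] we take three ideas:

- Clients are frozen early, and a candidate is smaller than the earlier candidates it meets.
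- Candidates are pruned in reverse order.
- Clients added to a cluster can pay for clients later taken out of it.

**New idea: measure load by dual value.** A cluster accepts extra clients until their *total dual value*, rather than their number, reaches a threshold. It may therefore accept an arbitrarily large batch, provided that the batch lies in one candidate and so pays for its own internal distances. Once the threshold is reached, the cluster can afford to lose every client that will later be claimed from it. This one rule replaces the dependency forest, the proof of approximate dual feasibility, and the separate splitting and editing procedures.

### 2.3 Bipoint rounding

As in [ACG+26], each client is attached to the larger of its two clusters, and each cluster chooses a backup through a random attached client. Our estimate of the resulting cost (Lemma 10) is a condensed form of the computation in their Lemmas 52 and 53.

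**New idea: disjoint Hall violators.** The backup pointers form a bipartite forest on $\mathcal P$ and $\mathcal Q$, and every vertex cover of it defines a clustering. Suppose a set $X\subseteq\mathcal Q$ has fewer than $|X|$ neighbors. Closing $X$ and opening its neighbors then saves a cluster. We find $\lfloor(|\mathcal Q|-|\mathcal P|)/2\rfloor$ disjoint sets of this kind and close the $|\mathcal Q|-k$ cheapest. No cascade remains to be analyzed.

### 2.4 Organization of the paper

Section 3 collects elementary inequalities. Sections 4 and 5 prove Theorems 2 and 3, and can be read independently.

## 3 Metric Inequalities

Summing the triangle inequality over a set $S$ gives, for all clients $u,v$,
$$|S|\,d(u,v)\le d(u,S)+d(v,S),\tag{2}$$
$$d(u,S)\le|S|\,d(u,v)+d(v,S).\tag{3}$$
Combining (3) for $S$ with (2) for $T$, we get
$$d(u,S)\le d(u,T)+d(v,T)+d(v,S)\qquad\text{whenever }|S|\le|T|.\tag{4}$$
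Summing (3) over $u\in S$ gives
$$\mathsf{cost}(S)\le2|S|\,d(v,S).\tag{5}$$
For $S\subseteq T$, sum (5) over $v\in T\setminus S$ and add $|S|\,\mathsf{cost}(S)$ to both sides. This gives
$$|T|\,\mathsf{cost}(S)\le|S|\bigl(\mathsf{cost}(S)+2d(T\setminus S,S)\bigr)\le|S|\,\mathsf{cost}(T).\tag{6}$$

We also use the balanced median cost of [BCR01], namely $b(S)=|S|\min_{c\in D}d(c,S)$, with $b(\emptyset)=0$.

**Lemma 4.** *We have $b(S)\le\mathsf{cost}(S)\le2b(S)$. Moreover, $b(S)-b(S\setminus\{j\})\ge d(j,S)$ for every $j\in S$.*

*Proof.* The first inequality follows by averaging over $c\in S$, and the second follows from (5). For the last, let $c$ attain the minimum in $b(S)$. Then $b(S\setminus\{j\})\le(|S|-1)(d(c,S)-d(c,j))$, so
$$b(S)-b(S\setminus\{j\})\ge d(c,S)+(|S|-1)\,d(c,j)\ge\sum_{v\in S\setminus\{j\}}\bigl(d(v,c)+d(c,j)\bigr)\ge d(j,S).\qquad\square$$

## 4 The LMP Approximation

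Fix $f>0$. Call $\alpha\in\mathbb R_{\ge0}^D$ *feasible* if $\alpha(S)\le f+b(S)$ for all $S\subseteq D$, and call $S$ *tight* if equality holds. Let $\alpha$ be feasible. Summing its constraints over an optimal clustering and using Lemma 4 gives
$$\alpha(D)\le kf+\mathsf{opt}.\tag{7}$$
If $S$ is tight and $j\in S$, then comparing the constraints of $S$ and $S\setminus\{j\}$ gives
$$\alpha_j\ge b(S)-b(S\setminus\{j\})\ge d(j,S).\tag{8}$$

### 4.1 The dual ascent

> **Algorithm 1 (Dual ascent).** Initially $\alpha=0$ and all clients are *active*. The common value of $\alpha$ on the active clients is the *time*. While some client is active, apply the first applicable rule.
>
> 1. If an active client $u$ and a recorded set $S_i$ satisfy $d(u,S_i)\le3\alpha_u$, then *freeze* $u$ (make it inactive) and put it in $A_i$.
> 2. If a tight set contains an active client, record it as the next set $S_i$. Let $t_i$ be the current time and let $A_i=\emptyset$.
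> 3. Raise $\alpha$ uniformly on the active clients until rule 1 or rule 2 applies.

No client of a tight set is ever raised, so $\alpha$ stays feasible. Rule 3 stops by time $f$, when active singletons become tight. By (8), once $S_i$ is recorded, rule 1 freezes all its active clients before rule 2 or 3 is used again. Hence the algorithm ends with recorded sets $S_1,\dots,S_m$, where $m\le n$, times $0<t_1\le\dots\le t_m$, and a partition $A_1,\dots,A_m$ of $D$.

**Running time.** Let $\mathsf{Act}$ be the set of active clients. The earliest time at which a set meeting $\mathsf{Act}$ is tight equals
$$\min_{c\in D,\ S\cap\mathsf{Act}\ne\emptyset}\ \frac{f+|S|\,d(c,S)-\alpha(S\setminus\mathsf{Act})}{|S\cap\mathsf{Act}|},$$
and a minimizing $S$ is tight at that time. To find one, enumerate $c$, $s=|S|$ and $p=|S\cap\mathsf{Act}|$. The best $S$ then consists of the $p$ active clients nearest to $c$ and the $s-p$ frozen clients $j$ with the smallest values of $s\,d(c,j)-\alpha_j$. Rule 3 is used at most $n$ times. Each new time is at most $f$ and is an integer combination of earlier numbers divided by an integer at most $n$. So all numbers have polynomial bit length.

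### 4.2 Basic properties of the recorded sets

From now on $\alpha$ is the final vector. The discussion above and (8) give the following.

**Observation 5.** *Each $S_i$ is tight and is contained in $A_1\cup\dots\cup A_i$. For $j\in S_i$ and $u\in A_i$ we have*
$$d(j,S_i)\le\alpha_j\le t_i\le\alpha_u\qquad\text{and}\qquad d(u,S_i)\le3\alpha_u.$$

**Lemma 6.** *If $i\le h$ and $S_i\cap S_h\ne\emptyset$, then $d(u,S_h)\le5\alpha_u$ for every $u\in A_i$.*

*Proof.* Observation 5 covers $i=h$, so let $i<h$ and $j\in S_i\cap S_h$. Let $v\in S_h$ be a client that was active when $S_h$ was recorded. If $|S_i|\le|S_h|$, then (4) and Observation 5 give
$$d(v,S_i)\le d(v,S_h)+d(j,S_h)+d(j,S_i)\le3t_h.$$
Rule 1 would then have applied to $v$ at the moment $S_h$ was recorded, contradicting the priority of the rules. Hence $|S_h|<|S_i|$, and (4) gives
$$d(u,S_h)\le d(u,S_i)+d(j,S_i)+d(j,S_h)\le3\alpha_u+2\alpha_j\le5\alpha_u.\qquad\square$$

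### 4.3 Pruning and dual payments

We build a list of *groups* $(S,U)$. The *core* $S$ is a recorded set and never changes, while the set $U$ of *guests* can grow. Cores may overlap or even coincide. A client is *covered* if it is a core member or a guest of some group.

> **Algorithm 2 (Pruning).** Start with no groups. For $i=m,m-1,\dots,1$, perform round $i$ as follows.
>
> Divide $A_i$ into *batches*: first the singletons $\{u\}$ for $u\in A_i\setminus S_i$, and last the whole set $A_i\cap S_i$. For each batch in this order, if it has an uncovered client:
>
> 1. Pick a group $(S,U)$ such that
> $$S\cap S_i\ne\emptyset\qquad\text{and}\qquad\alpha(U)<2|S|\,t_i.\tag{9}$$
> If there is none, create the group $(S_i,\emptyset)$ and pick it.
> 2. Add to the guests of the picked group all clients of the batch that are still uncovered.
>
> At the end, each group $(S,U)$ outputs the cluster $C=(S\setminus L)\cup U$, where $L$ consists of the clients of $S$ that lie in the core of a group created later.

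A newly created group also satisfies (9), because $t_i>0$.

**Lemma 7.** *Every client lies in exactly one output cluster.*

*Proof.* Every client is covered once its batch has been processed. A client that never becomes a guest is output only by the last group whose core contains it.

Suppose $u$ becomes a guest in round $i$, so that $u\in A_i$. This happens only once, and $u$ lies in no core existing at that moment. Consider a core $S_h$ of a group created afterwards. If $h<i$, then $S_h$ is disjoint from $A_i$ by Observation 5. If $h=i$, then the batch of $u$ was not the last one of round $i$, so $u\notin S_i$. Thus $u$ lies in no core, and it is output exactly once. $\square$

**Lemma 8 (Payment).** *The cluster $C$ of a group $(S,U)$ satisfies $\alpha(C)\ge f+b(S)+\frac12\alpha(U)$.*

*Proof.* Since $S$ is tight and disjoint from $U$, it suffices to show that $\alpha(L)\le\frac12\alpha(U)$. Assume $L\ne\emptyset$. Consider the first group created after $(S,U)$ whose core meets $S$, and let $i$ be the round of its creation. At that moment $(S,U)$ failed (9) although $S\cap S_i\ne\emptyset$. So $\alpha(U)\ge2|S|t_i$, both then and at the end. Every $j\in L$ lies in some $S_h$ with $h\le i$, so $\alpha_j\le t_i$. Therefore $\alpha(L)\le|S|t_i\le\frac12\alpha(U)$. $\square$

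**Lemma 9 (Cost).** *Every group $(S,U)$ satisfies $\mathsf{cost}(S\cup U)\le\mathsf{cost}(S)+51\,\alpha(U)$.*

*Proof.* This holds when $U=\emptyset$. Suppose a set $B$ is added to the current guest set $U$ in round $i$. Write $S=S_h$. Each $v\in U\cup B$ joins in some round $i'$ with $i\le i'\le h$ and $S_{i'}\cap S_h\ne\emptyset$. By Observation 5 and Lemma 6,
$$\alpha_v\ge t_i\qquad\text{and}\qquad d(v,S)\le5\alpha_v.$$
By (9) we have $\alpha(U)<2|S|t_i$, and hence also $|U|<2|S|$. For $u\in B$, inequality (2) now gives
$$d(u,U)\le\sum_{v\in U}\frac{5\alpha_u+5\alpha_v}{|S|}\le10\alpha_u+10t_i\le20\alpha_u.$$
Moreover $d(u,B)\le\alpha_u$: either $B=\{u\}$, or $B\subseteq S_i$ and Observation 5 applies. So adding $B$ increases $\mathsf{cost}(S\cup U)$ by
$$\sum_{u\in B}\bigl(2d(u,S)+2d(u,U)+d(u,B)\bigr)\le(10+40+1)\,\alpha(B).\qquad\square$$

*Proof of Theorem 2.* Run Algorithms 1 and 2. By Lemmas 9, 4 and 8, each output cluster $C$ satisfies
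$$\mathsf{cost}(C)\le2b(S)+51\,\alpha(U)\le102\,\bigl(\alpha(C)-f\bigr).$$
In particular $C\ne\emptyset$. By Lemma 7 the clusters form a partition $\mathcal S$. Summing over them gives $\mathsf{cost}(\mathcal S)\le102(\alpha(D)-f|\mathcal S|)$, and (7) completes the proof. $\square$

## 5 Bipoint Rounding

### 5.1 The forest of backups

We call the clusters of $\mathcal P$ and $\mathcal Q$ *nodes*. A set occurring in both partitions counts as two nodes. Let $W=\mathsf{cost}(\mathcal P)+\mathsf{cost}(\mathcal Q)$ be their total cost. Order the nodes by nondecreasing size, breaking ties arbitrarily.

Each client $u$ lies in exactly two nodes, and the later one is its *owner* $A(u)$. Let $A^\circ\subseteq A$ be the set of clients owned by $A$. Every node $A$ with $A^\circ\ne\emptyset$ will choose a *representative* in $A^\circ$. The other node containing this representative is the *parent* $\pi(A)$.

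A parent precedes its child in the order. So the parent pointers form a rooted forest, each edge joins $\mathcal P$ to $\mathcal Q$, and $|\pi(A)|\le|A|$. For each node $B$ define
$$Z_B=\bigcup_{A:\,\pi(A)=B}A^\circ,\qquad B^+=B\cup Z_B,\qquad\text{and let}\qquad\Phi=\sum_B\mathsf{cost}(B^+).$$
The final cluster placed at $B$ will be a subset of $B^+$.

**Lemma 10.** *Representatives with $\Phi\le9W$ can be found in polynomial time.*

*Proof.* First choose the representatives uniformly and independently. Write $\bar u$ for the representative of $A(u)$. We use three facts.

(i) Each client $u$ lies in exactly one set $Z_B$. For this $B$ we have $\bar u\in B$ and $|B|\le|A(u)|$.

(ii) For every client $x$ we have $\sum_u\Pr[\bar u=x]=1$. Indeed, each of the $|A(x)^\circ|$ clients with the same owner as $x$ contributes $1/|A(x)^\circ|$, and no other client contributes.

(iii) By (6),
$$\mathbb E\sum_u|A(u)|\,d(u,\bar u)=\sum_{A:\,A^\circ\ne\emptyset}\frac{|A|}{|A^\circ|}\,\mathsf{cost}(A^\circ)\le W.$$

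We have $\mathsf{cost}(B^+)\le\mathsf{cost}(B)+2d(Z_B,B)+\mathsf{cost}(Z_B)$. We bound the expectations of the last two terms, summed over all $B$.

*Pairs between $Z_B$ and $B$.* For $u\in Z_B$, inequality (3) and (i) give $d(u,B)\le|A(u)|\,d(u,\bar u)+d(\bar u,B)$. By (iii), the first terms total at most $W$ in expectation. By (ii), the second terms total at most $\sum_B\sum_{x\in B}d(x,B)=W$. So $\mathbb E\sum_Bd(Z_B,B)\le2W$.

*Pairs in $Z_B$ with the same owner.* These total $\sum_A\mathsf{cost}(A^\circ)\le W$.

*Pairs in $Z_B$ with different owners.* Use $d(u,v)\le d(u,\bar u)+d(\bar u,\bar v)+d(\bar v,v)$, and recall that $\bar u$ and $\bar v$ are independent when $A(u)\ne A(v)$. By (ii), the middle terms have expected total at most
$$\sum_B\sum_{x,y\in B}d(x,y)\sum_{u,v}\Pr[\bar u=x]\Pr[\bar v=y]=W.$$
For the first terms, fix $u$ and condition on $\bar u$, which determines the node $B$ with $u\in Z_B$. By independence and (ii), the expected number of clients $v\in Z_B$ with another owner is at most $|B|\le|A(u)|$. By (iii), the first terms therefore total at most $W$ in expectation. The same holds for the last terms by symmetry.

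Altogether $\mathbb E\,\Phi\le W+2\cdot2W+W+3W=9W$.

Finally, $\Phi=\sum_{B,u,v}d(u,v)\,\mathbf 1[u,v\in B^+]$, and each term depends on at most two representatives. Conditional expectations of $\Phi$ are thus computable in polynomial time. We fix the representatives one at a time without increasing the expectation. $\square$

### 5.2 Disjoint Hall violators

Write $N(X)$ for the set of neighbors of a node set $X$.

**Lemma 11.** *Consider a rooted forest on $\mathcal P\sqcup\mathcal Q$ in which each edge joins $\mathcal P$ to $\mathcal Q$. Let $q\ge0$ be an integer with $|\mathcal Q|-|\mathcal P|\ge2q$. Then one can find in polynomial time disjoint sets $X_1,\dots,X_q\subseteq\mathcal Q$ with $|N(X_i)|<|X_i|$ for all $i$.*

*Proof.* We use induction on $q$, the case $q=0$ being trivial. The *surplus* of a set of nodes is its number of $\mathcal Q$-nodes minus its number of $\mathcal P$-nodes. Let $\sigma(v)$ be the surplus of the subtree of $v$, including $v$. Attach all roots to an auxiliary parent $o$, which belongs to neither side and is never counted as a neighbor.

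Let $w$ be a deepest node of $\mathcal P\cup\{o\}$ whose proper descendants have surplus at least $2$. Such a node exists because $o$ qualifies. By this choice, every $\mathcal P$-node strictly below $w$ has $\sigma\le0$. Hence every $\mathcal Q$-node below $w$ has $\sigma\le1$, since its children are $\mathcal P$-nodes. The values of $\sigma$ at the children of $w$ sum to at least $2$, so two of these children have $\sigma=1$.

Let $X_q$ be the set of $\mathcal Q$-nodes in the subtrees of these two children. The two subtrees contain $|X_q|-2$ nodes of $\mathcal P$, and the only other possible neighbor of $X_q$ is $w$. So $|N(X_q)|<|X_q|$.

Delete the two subtrees. This lowers $|\mathcal Q|-|\mathcal P|$ by exactly $2$. Since $w\notin\mathcal Q$, no remaining $\mathcal Q$-node loses a neighbor. Induction supplies $X_1,\dots,X_{q-1}$. $\square$

### 5.3 Putting things together

*Proof of Theorem 3.* If $\lambda>1/2$, return $\mathcal P$, whose cost is at most $2\lambda\,\mathsf{cost}(\mathcal P)$.

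Assume $\lambda\le1/2$. Put $\Delta=|\mathcal Q|-|\mathcal P|$, $r=|\mathcal Q|-k=\lambda\Delta$ and $q=\lfloor\Delta/2\rfloor$. Since $r$ is a positive integer, $1\le r\le q$. In particular $\Delta\ge2$, so $q\ge\Delta/3$ and $r/q\le3\lambda$.

> **Algorithm 3 (Rounding).**
>
> 1. Build the forest by Lemma 10, and find $X_1,\dots,X_q$ by Lemma 11.
> 2. Give each client $u$ the weight $\omega_u=\sum_{B:\,u\in B^+}d(u,B^+)$. The weight of $X_i$ is the total weight of the clients in its nodes. Let $X$ be the union of the $r$ lightest sets $X_i$.
> 3. *Open* the nodes of $(\mathcal Q\setminus X)\cup N(X)$.
> 4. Call a client *displaced* if its $\mathcal Q$-node lies in $X$. Assign every other client to its $\mathcal Q$-node. Assign a displaced client $u$ to $A(u)$ if this node is open, and to $\pi(A(u))$ otherwise.

*Feasibility.* Every edge of the forest has an open endpoint: if its $\mathcal Q$-end is not open, then its $\mathcal P$-end lies in $N(X)$. Every owner has a parent, so step 4 assigns each client to an open node. The chosen sets $X_i$ are disjoint, so $|N(X)|\le|X|-r$. At most $|\mathcal Q|-r=k$ nodes are therefore open.

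*Cost.* The weights of all clients sum to $\Phi\le9W$, and different sets $X_i$ contain disjoint sets of clients. So the displaced clients have total weight at most $(r/q)\,\Phi\le27\lambda W$.

Two non-displaced clients share a final cluster only if they share a cluster of $\mathcal Q$. Such pairs cost at most $\mathsf{cost}(\mathcal Q)$ in total. All clients assigned to a node $B$ lie in $B^+$. So the ordered pairs that involve a given displaced client $u$ cost at most $2\omega_u$. The total cost is at most
$$\mathsf{cost}(\mathcal Q)+54\lambda W=54\lambda\,\mathsf{cost}(\mathcal P)+(1+54\lambda)\,\mathsf{cost}(\mathcal Q).$$
Since $\lambda\le1/2$, we have $1+54\lambda\le28\le56(1-\lambda)$, which proves the theorem. $\square$

## A Omitted Proofs

### A.1 Proof of Theorem 1

If the clients occupy at most $k$ distinct locations, grouping them by location has cost $0$. Otherwise $\mathsf{opt}\ge\delta$, where $\delta$ is the least positive distance.

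We maintain prices $f_{\mathcal Q}<f_{\mathcal P}$ and partitions with $|\mathcal P|\le k<|\mathcal Q|$, each of which satisfies (1) at its own price. Initially $\mathcal Q$ consists of the $n$ singletons with $f_{\mathcal Q}=0$, and $\mathcal P=\{D\}$ with $f_{\mathcal P}=\mathsf{cost}(D)$. This is valid because $2\le k<n$.

Apply Theorem 2 at the midpoint of the two prices. If the result has at most $k$ clusters, it replaces $\mathcal P$, and otherwise it replaces $\mathcal Q$. The corresponding price is updated. After polynomially many steps in the input size, $f_{\mathcal P}-f_{\mathcal Q}\le\delta/(102n)$.

With $\lambda$ as in Theorem 3, we have $\lambda(k-|\mathcal P|)=(1-\lambda)(|\mathcal Q|-k)\le n$. Adding the two instances of (1) with weights $\lambda$ and $1-\lambda$ gives
$$\lambda\,\mathsf{cost}(\mathcal P)+(1-\lambda)\,\mathsf{cost}(\mathcal Q)\le102\,\bigl(\mathsf{opt}+(f_{\mathcal P}-f_{\mathcal Q})\,n\bigr)\le102\,\mathsf{opt}+\delta\le103\,\mathsf{opt}.$$
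Theorem 3 now returns at most $k$ clusters of total cost at most $56\cdot103\,\mathsf{opt}=5768\,\mathsf{opt}$. Every step is deterministic. $\square$
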